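# Prices of Anarchy and Information under Designed Public Reports in Scalar Linear-Quadratic Differential Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *price of information* (PoI) of Başar and Zhu compares the equilibrium costs of a differential game under two given information structures. We ask what values it takes when the information structure can be designed. In their scalar linear-quadratic game, we let the players receive finitely many public linear reports on the past of the state. With a Gaussian disturbance and a finite horizon, there is at most one Nash equilibrium in pure strategies. We let the disturbance vanish and then let the horizon grow. When the uncontrolled system is unstable, marginally stable, or sufficiently weakly stable, we determine the closure of the set of equilibrium paths. For three or more players it consists of all finite-cost paths that treat alike the players with equal normalized costs. For two players there is one linear differential constraint. In this regime the PoI is unbounded, and the *price of anarchy* (PoA) can be brought arbitrarily close to one, both for three or more players with distinct normalized costs and for identical, equally weighted players. For strongly stable systems, in contrast, the PoI between any two such structures is at most $21/5$. In a flow control game, the best single report at time $s$ gives a PoA of $1+\Theta(1/s)$.

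## 1 Introduction

The efficiency of a Nash equilibrium (NE) in a differential game depends on what the players observe. A player who expects the others to correct any error they see has a reason to leave the work to them, so state feedback can be worse for everyone than no observation at all [1]. Başar and Zhu [2] measured such effects by the price of information, the ratio of the equilibrium costs under two information structures (ISs). For scalar linear-quadratic (LQ) games with zero drift and many players, they placed the PoI between the open-loop (OL) and feedback (FB) structures in $[1/\sqrt2,\sqrt2]$. In their $N$-user flow control game the PoA is of order $\sqrt N$ under both structures. This suggests that information changes the cost by a modest factor and leaves the loss from noncooperation in place. We ask whether that remains so when the IS is chosen. Can a monitor who has no control input and makes no payments remove the price of anarchy, only by deciding what to publish about the state?

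The question is meaningful only if the equilibrium is pinned down. In deterministic games, memory of the state produces a continuum of equilibria [3, 4], and threats can sustain cooperation [5]. Başar showed that a disturbance in the dynamics removes this multiplicity [6], and we use his device. With perfect observation of the state, it selects the inefficient FB equilibrium.

Recent work on LQ games computes or compares equilibria under prescribed structures other than OL and FB. These include interleaved observations [7], delayed and asymmetric information [8], private noisy signals [9], and privacy noise [10]. Static Gaussian information design, which concerns an exogenous state, is studied in [11].

The closest work is on moral hazard. The incentive that we exploit is Holmström's *signal jamming* [12]: a hidden action moves a signal, and others attribute the move to chance. Hörner and Lambert [13] design the linear rating of past performance that maximizes the effort of one agent, and the idea of using weights on the past as the design variable is theirs. Cetemen, Hwang and Kaya [14] show that uncertainty about a team's productivity can offset free riding and that restricting feedback can raise effort; see also [15]. Abreu, Milgrom and Pearce [16] show that delaying information can help a repeated partnership.

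In this paper we characterize all the outcomes that public linear reports can approach, in a game whose parameters are known and whose uncertainty vanishes. The mechanism is that a report acts on earlier controls with a strength involving the remaining cost divided by the current state. Near a zero of the state this strength is unbounded. We show that if any reporting scheme makes the equilibrium state reach zero, then essentially every path is close to the unique equilibrium of some scheme. The conclusion resembles the structure theorem of Weinstein and Yildiz [17], although here all information is public and higher-order beliefs play no part. We know of no earlier result of this kind for differential games.

Section 2 defines the game and the reporting schemes. Section 3 solves the game under an arbitrary scheme, and Section 4 determines the attainable paths. Section 5 gives the ranges of the PoA and PoI. Section 6 treats flow control, and Section 7 concludes.

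## 2 General Problem Formulation

The game of [2] has $N\ge2$ players, dynamics $\dot x=ax+\sum_ib_iu_i$ with known $x(0)=x_0\neq0$, and costs $J_i=\int_0^\infty(q_ix^2+r_iu_i^2)\,dt$, where $q_i,r_i>0$ and $b_i\ne0$. Put $s_i=b_i^2/r_i$, $\sigma_i=s_iq_i$, $v_i=b_iu_i$ and $V=\sum_iv_i$. Then
$$\dot x=ax+V,\qquad s_iJ_i=\int_0^\infty(\sigma_ix^2+v_i^2)\,dt. \tag{1}$$
We write
$$\bar\sigma=\sum_i\sigma_i,\qquad \lambda=\sqrt{a^2+\bar\sigma},\qquad H=\sum_i\sigma_i^2/\bar\sigma^2<1.$$
Products of vectors in $\mathbb R^N$ are coordinatewise, and $\mathbf 1=(1,\dots,1)$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2$ in time.

Let $\mathcal P$ be the affine space of square-integrable *paths* $(x,v)$ with $\dot x=ax+V$ and $x(0)=x_0$. Convergence in $\mathcal P$ means $L^2$ convergence, and it implies uniform convergence of $x$.

Fix positive weights $\mu_i$ with sum one, and put $\nu_i=\mu_i/s_i$, $\bar q=\sum_i\nu_i\sigma_i$ and $\bar b=\sum_i1/\nu_i$. The social cost $J_\mu=\sum_i\mu_iJ_i$ is the square of a Hilbert norm $\|\cdot\|_\mu$. By [2, Theorem 4], its minimum over $\mathcal P$ is
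$$J_\mu^\circ=\hat k(\bar b)\,x_0^2,\qquad \hat k(b)=\big(a+\sqrt{a^2+\bar qb}\big)/b. \tag{2}$$
With $\lambda^\circ=\sqrt{a^2+\bar q\bar b}$, the minimizer is
$$x^\circ=x_0e^{-\lambda^\circ t},\qquad v_i^\circ=-\frac{\lambda^\circ+a}{\nu_i\bar b}\,x^\circ. \tag{3}$$
The OL equilibrium of [2, Section 4] is $x=x_0e^{-\lambda t}$, $v_i=-p_ix$, with $s_iJ_i=\kappa_ix_0^2$. Here
$$p_i=\frac{\sigma_i}{\lambda-a},\qquad\kappa_i=\frac{\sigma_i+p_i^2}{2\lambda},\qquad D:=\sum_i(p_i-\kappa_i)=\frac{(1-H)(\lambda+a)^2}{2\lambda}. \tag{4}$$

Now perturb the dynamics to $dx=(ax+V)dt+\varepsilon\,dW$, where $W$ is a standard Brownian motion. At times $0<t_1<\dots<t_n$ a monitor publishes the numbers
$$y_k=\int_0^{t_k}\phi_k\,(dx-ax\,dt)+\varepsilon\xi_k=\langle\phi_k,V\rangle+\varepsilon\omega_k,\qquad \omega_k=\int_0^{t_k}\phi_k\,dW+\xi_k.$$
The weight $\phi_k$ has bounded variation and vanishes after $t_k$. The measurement error $\xi$ is a centered Gaussian vector, possibly zero, independent of $W$. By integration by parts, this form covers every integral of the past state against a finite signed measure, up to a known constant. Samples, delayed samples and moving averages are examples. The monitor sees only the state.

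We assume that the covariance of $\omega$ is nonsingular. Gram–Schmidt orthogonalization does not change the players' information, so we may take the $\omega_k$ to be independent standard normal variables. The Gram matrix $(\langle\phi_j,\phi_k\rangle)$ is then at most the identity. Conversely, any weights with this property can be completed by a suitable $\xi$. Let $e_s(t)=e^{a(s-t)}1_{[0,s]}(t)$.

**Definition 1 (Reporting scheme).** A *scheme* $\eta$ is a finite list $(t_k,\phi_k)$ as above, with Gram matrix at most the identity and $\ell_k:=\langle\phi_k,e_{t_k}\rangle\neq0$ for all $k$. Its *kernels* are $h_k=\ell_k\phi_k$.

The condition $\ell_k\neq0$ says that each report carries some news about the current state. The empty scheme is the OL structure.

For $t_n<T<\infty$ and $\varepsilon>0$, let $\Gamma(\eta,T,\varepsilon)$ be the game with the expected costs over $[0,T]$. A strategy is any Borel function $v_i(t)=\gamma_i(t;y)$ of time and of the reports published so far, square integrable in $t$. Strategies are pure but need not be linear. An NE is required to have finite costs, and uniqueness is understood up to null sets.

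**Definition 2 (PoA and PoI of a scheme).** Suppose that $\Gamma(\eta,T,\varepsilon)$ has a unique NE for all large $T$ and all $\varepsilon>0$. Let $J^\eta_\mu$ be the limit of its social cost as $\varepsilon\to0$ and then $T\to\infty$. Following [2], put
$$\rho_\mu^\eta=J_\mu^\eta/J^\circ_\mu,\qquad \chi_{\eta_1}^{\eta_2}=J_\mu^{\eta_2}/J_\mu^{\eta_1}.$$

## 3 Scalar LQ Games with Public Reports

### 3.1 Nash Equilibrium

For an $\mathbb R^N$-valued input $\zeta$, consider the system
$$\dot x=ax+V,\qquad \dot m=-am-x,\qquad \dot C=-\sigma x^2-v^2,\qquad v=-\sigma m+\zeta. \tag{5}$$
A scheme determines the input through
$$\zeta(t)=\sum_kh_k(t)\,d(t_k),\qquad d=\sigma m-C/x. \tag{6}$$
For $T<\infty$ the terminal condition is $(x,m,C)(T)=(1,0,0)$. For $T=\infty$, with $t_0=0$, it is
$$x=e^{-\lambda(t-t_n)},\qquad m=x/(\lambda-a),\qquad C=\kappa x^2\qquad(t\ge t_n). \tag{7}$$
In both cases $m(t)=\int_t^Te^{a(s-t)}x(s)\,ds$, and $C(t)$ is the vector of normalized costs remaining at time $t$.

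Since $h_k$ vanishes after $t_k$, equations (5)–(6) can be integrated backward as long as $x\ne0$ at the report times encountered. We call the solution the *backward path*. The scheme is *$T$-regular* if $x$ is nonzero at $t_n,\dots,t_1,t_0$, and *regular* if this holds for $T=\infty$.

Multiplying $(x,m,v,\zeta)$ by $c\neq0$ and $C$ by $c^2$ preserves (5)–(6). The multiple with $x(0)=x_0$ is called the *equilibrium path*.

We will use the variation-of-constants formula for (5):
$$x(t)=x^{\rm free}(t)-\int_t^\tau G(s-t)\sum_i\zeta_i(s)\,ds,\qquad G(r)=\frac{(\lambda-a)e^{\lambda r}+(\lambda+a)e^{-\lambda r}}{2\lambda}>0. \tag{8}$$
Here $x^{\rm free}$ is the solution with zero input and the same data at time $\tau$.

**Theorem 1 [Existence and uniqueness].**

(i) The game $\Gamma(\eta,T,\varepsilon)$ has an NE if and only if $\eta$ is $T$-regular. The NE is then unique.

(ii) Its mean is the equilibrium path for horizon $T$. Its normalized costs are $C_i(0)+\varepsilon^2R_i$, with $R_i$ independent of $\varepsilon$.

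(iii) A regular scheme is $T$-regular for all large $T$. Its equilibrium paths converge in $L^2$ to the one for $T=\infty$, whose social cost is $J_\mu^\eta$.

*Proof.* Denote the state, costate and controls of the backward path by $X,M,U$. Put $t_{n+1}=T$ and $I_j=[t_j,t_{j+1})$, and let $\mathcal F_j$ be generated by $\omega_1,\dots,\omega_j$.

For a profile $\gamma$, the quantity $g_k=\langle\phi_k,\sum_i\gamma_i(\cdot\,;y)\rangle$ depends only on $y_1,\dots,y_{k-1}$, and $y_k=g_k+\varepsilon\omega_k$ when $\gamma$ is played. Hence, under every profile, $(y_1,\dots,y_j)$ generates $\mathcal F_j$ and $y$ has a positive density.

Define $\hat x(t;y)$ to start at $x_0$, to obey $\dot{\hat x}=a\hat x+\sum_i\gamma_i(t;y)$ between reports, and to jump by $\ell_k(y_k-g_k)$ at $t_k$. When $\gamma$ is played, $\hat x(t)=E[x(t)\mid\mathcal F_j]$ on $I_j$. Let $(A_j)$ be the statement that, for $j\le k\le n$, $X(t_k)\neq0$ and
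$$(\hat x,\gamma)(t;y)=\frac{\hat x(t_k;y)}{X(t_k)}\,(X,U)(t)\qquad\text{for a.e. }y\text{ and a.e. }t\in I_k. \tag{9}$$
The statement $(A_{n+1})$ is vacuous.

*First variation.* Suppose that $\gamma$ has finite costs and satisfies $(A_{j+1})$, so that the backward path is defined on $[t_j,T]$. Let Player $i$ add to his strategy a square-integrable, $\mathcal F_j$-measurable function $\beta$ supported in $I_j$. For $k>j$, the jump of $\hat x$ at $t_k$ grows by $\langle h_k,\beta\rangle$. The null sets of $y$ are unchanged, so (9) still applies. The changes in his control and in the state are therefore
$$\Delta v_i=\beta+\sum_{k>j}\langle h_k,\beta\rangle\frac{U_i(t)}{X(t_k)}1_{t\ge t_k},$$
$$\Delta x=\langle e_t,\beta\rangle+\sum_{k>j}\langle h_k,\beta\rangle\Big(\frac{X(t)}{X(t_k)}-e^{a(t-t_k)}\Big)1_{t\ge t_k}.$$
Both are $\mathcal F_j$-measurable.

Given $\mathcal F_j$, the expected undeviated path is $(\hat x,v)$ on $I_j$ and $c\,(X,U)$ afterwards, where $c=\hat x(t_{j+1}-)/X(t_{j+1})$. Put $\hat m(t)=E[\int_t^Te^{a(s-t)}x(s)ds\mid\mathcal F_j]$. Using (6), we obtain
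$$E\int_0^T(\sigma_ix\,\Delta x+v_i\,\Delta v_i)\,dt=E\,\langle\beta,\;v_i+\sigma_i\hat m-c\,\zeta_i\rangle. \tag{10}$$

*Necessity.* At an NE, (10) vanishes for all $\beta$ and $i$, so $v=-\sigma\hat m+c\zeta$ on $I_j$. Thus $(\hat x,\hat m)$ and $c(X,M)$ solve the same linear equations on $I_j$, with the same values at its right end. They coincide, and in particular $\hat x(t_j)=cX(t_j)$.

Now $\hat x(t_j)\ne0$ almost surely, since it equals $x_0$ if $j=0$ and $\hat x(t_j-)+\varepsilon\ell_j\omega_j$ otherwise. Hence $X(t_j)\neq0$ and $(A_j)$ holds. By induction $(A_0)$ holds. So the scheme is $T$-regular, and (9) determines $\gamma$ recursively.

*Sufficiency.* If the scheme is $T$-regular, (9) defines a profile that is affine in $y$ and for which (10) vanishes for every $j$. Consider any finite-cost deviation of Player $i$. Let $\beta$ be his actual control minus $\gamma_i(\cdot\,;y)$, evaluated along the deviated play. On $I_j$ it is $\mathcal F_j$-measurable, and it is square integrable by induction on $j$.

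The resulting changes $\Delta x,\Delta v_i$ are the sums of those computed above for the pieces $\beta1_{I_j}$. His normalized cost therefore changes by $E\int(\sigma_i\Delta x^2+\Delta v_i^2)\ge0$. This proves (i).

By (9), the equilibrium process is the equilibrium path plus $\varepsilon$ times a centered process that does not depend on $\varepsilon$. This gives (ii).

On $[t_n,T]$ we have $X=G(T-t)$ and $M=\lambda^{-1}\sinh\lambda(T-t)$. After division by $X(t_n)$, these are bounded by a constant times $e^{-\lambda(t-t_n)}$ and converge to (7). So the normalized data $(x,m,C)(t_n)$ converge, and (iii) follows by continuity of the backward integration. ∎

From here on, $T=\infty$.

### 3.2 Constraints Common to All Schemes

Let
$$E_\sigma=\{w\in\mathbb R^N:\ w_i=w_j\text{ whenever }\sigma_i=\sigma_j\}.$$
This is the algebra of polynomials in the vector $\sigma$. If $N\ge3$, or if $N=2$ and $\sigma_1=\sigma_2$, let $\mathcal P^*$ consist of the paths in $\mathcal P$ with $v(t)\in E_\sigma$ for a.e. $t$. If $N=2$ and $\sigma_1\ne\sigma_2$, let it consist of the paths satisfying, in the sense of distributions,
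$$\Big(\frac d{dt}+a\Big)(v_1-v_2)=(\sigma_1-\sigma_2)\,x. \tag{11}$$
In each case $\mathcal P^*$ is a closed affine subspace. It is all of $\mathcal P$ when $N\ge3$ and the $\sigma_i$ are distinct.

**Proposition 1.** The equilibrium path of every regular scheme lies in $\mathcal P^*$.

*Proof.* Since $E_\sigma$ is an algebra containing $\sigma$, backward induction in (5)–(7) shows that $\zeta,v,C,d$ take values in $E_\sigma$. Next, differentiating $\sigma_imx-C_i$ gives
$$(\sigma_imx-C_i)(t)=-\int_t^\infty\big[\sigma_im\,(V-v_i)+v_i\zeta_i\big]\,ds. \tag{12}$$
Let $N=2$, and suppose that $\zeta_1=\zeta_2$ after $t_k$. For both players the integrand is then $\zeta_1^2-\sigma_1\sigma_2m^2$, so $d_1(t_k)=d_2(t_k)$. By induction $\zeta_1=\zeta_2$ throughout. Hence $v_1-v_2=-(\sigma_1-\sigma_2)m$, which gives (11). ∎

## 4 Attainable Equilibrium Paths

We now show that a single zero of the state removes every other constraint. The schemes are built backward in time. As (5) is autonomous, we allow a scheme to *start* at any real time $\tau$, meaning that its report times exceed $\tau$ and its weights vanish before $\tau$. In computing $\ell_k$, the function $e_{t_k}$ is extended back to $\tau$.

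Call such a scheme *solvable* if its backward path is nonzero at all report times. A *crossing* is a time $z>\tau$ in every neighborhood of which $x$ takes both signs. All entries of $C(t)$ are positive, by (7).

**Lemma 1 [Reports near a zero].** Take a solvable scheme starting at $\tau$, any nonzero multiple of its backward path, and zeros $z_1,\dots,z_l>\tau$ of $x$. Let $\tau'<\tau$, let $\psi_j$ be polynomials on $[\tau',\tau]$, and put $\alpha_j=\int_{\tau'}^\tau\psi_je^{-at}dt$. Suppose that $\alpha_jx$ takes negative values in every neighborhood of $z_j$.

Then $l$ reports can be added to give a solvable scheme starting at $\tau'$. Its path on $[\tau,\infty)$ is unchanged, and on $[\tau',\tau]$ its input is $\zeta=\sum_j\psi_jc_j$, with each $c_j$ as close to $C(z_j)$ as desired.

*Proof.* Choose distinct new report times $z_j'$ near $z_j$ with $\alpha_jx(z_j')<0$. Give them the weights
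$$\big(-x(z_j')\,e^{-az_j'}/\alpha_j\big)^{1/2}\,\psi_j\,1_{[\tau',\tau]}.$$
These are orthogonal to the old weights and tend to zero as $z_j'\to z_j$, so the Gram condition holds.

The new kernels are $-x(z_j')\psi_j1_{[\tau',\tau]}$. They vanish after $\tau$, so the path there is unchanged. By (6), the input on $[\tau',\tau]$ is $\sum_j\psi_jc_j$ with $c_j=(C-\sigma mx)(z_j')$, and $c_j\to C(z_j)$. ∎

At a crossing, the hypothesis holds whenever $\alpha_j\ne0$. Polynomials with this property are dense in $L^2$, so the lemma has the following consequence.

> $(*)$ Let $Z$ be the span of the vectors $C(z)$ at the crossings. By adding $\dim Z$ reports, any input in $L^2([\tau',\tau];Z)$ can be approximated in $L^2$. The corresponding solution $(x,m,C)$ of (5) is then approximated uniformly, and the new $x$ is real analytic on $[\tau',\tau]$.

The next lemma lets us enlarge $Z$. Put $Z^*=E_\sigma$ if $N\ge3$, and $Z^*=\mathbb R\mathbf 1$ if $N=2$.

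**Lemma 2 [New directions].** Let $Z\subset\mathbb R^N$ be a subspace that contains a vector with positive entries but does not contain $Z^*$. For any data $(x,m,C)(\tau)$, there is an input in $L^2([\tau-3,\tau];Z)$ such that, on $[\tau-3,\tau-2]$, the state takes both signs and $C$ stays outside $Z$.

*Proof.* Let $w\in Z$ have entries summing to one. Any $m$ with two square-integrable derivatives gives a solution of (5) through
$$x=-\dot m-am,\qquad\zeta=(\lambda^2m-\ddot m)\,w. \tag{13}$$
On $[\tau-1,\tau]$, choose $m$ to match the data at $\tau$ and to have $m=\dot m=0$ at $\tau-1$. On $(\tau-2,\tau-1)$, take any such $w$ and any smooth, compactly supported $m$. Integration by parts gives
$$C(\tau-2)-C(\tau-1)=\|\ddot m\|^2w^2+\|\dot m\|^2(\sigma-2\sigma w+2\lambda^2w^2)+\|m\|^2\big(a^2\sigma+(\sigma-\lambda^2w)^2\big). \tag{14}$$

We claim that $C(\tau-2)\notin Z$ for some choice. Suppose not. Taking $m=0$ gives $C(\tau-1)\in Z$, so (14) always lies in $Z$. Compressing $m$ in time by a factor $\theta\ge1$ multiplies the three squared norms by $\theta^3$, $\theta$ and $\theta^{-1}$. Hence each of the three coefficient vectors lies in $Z$.

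The first coefficient shows, by scaling and continuity, that $Z$ is closed under squares, and hence under products. Since $Z$ contains a positive vector, it contains $\mathbf 1$, which is a polynomial without constant term in that vector. For $N=2$ this contradicts $Z\not\supset Z^*$. For $N\ge3$, take $w=\mathbf 1/N$ in the second coefficient to get $(1-2/N)\sigma\in Z$. Then $Z\supset E_\sigma$, again a contradiction.

Fix a choice with $C(\tau-2)\notin Z$, and let $m$ be a small nonzero bump on $(\tau-3,\tau-2)$. There $C$ stays outside $Z$, and $x=-e^{-at}\frac d{dt}(e^{at}m)$ takes both signs. ∎

**Theorem 2 [Attainable paths].** The following are equivalent.

(i) Under some regular scheme, the state on the equilibrium path vanishes at a finite time.

(ii) The closure of the set of equilibrium paths of regular schemes is $\mathcal P^*$.

*Proof.* Formula (13) with $w=\mathbf 1/N$ gives paths in $\mathcal P^*$ whose state takes both signs. Since convergence of paths is uniform in $x$, (ii) implies (i). We prove the converse in four steps.

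*Step 1: a crossing.* Let $z$ be the last zero of the backward path in (i), so that $x>0$ after $z$. On $[-2,0]$ consider the input $\psi\,C(z)$, where $\psi=A$ on $[-1,0]$ and $\psi=-A'$ on $[-2,-1)$. By (8), taking first $A$ and then $A'$ large gives
$$x(-1)<0<x(-2),\qquad\int\psi e^{-at}dt<0.$$
These inequalities survive polynomial approximation of $\psi$, so Lemma 1 applies. The new state is analytic on $[-2,0]$ and takes both signs there. It therefore has a crossing.

*Step 2: enough crossings.* Let $Z$ be as in $(*)$. If $Z\not\supset Z^*$, use $(*)$ to approximate the input of Lemma 2. The extended scheme keeps the old crossings and has a new one at which $C\notin Z$. After at most $N-1$ extensions, $Z\supset Z^*$.

*Step 3: a dense set of targets.* Paths in $\mathcal P^*$ can be approximated by paths in $\mathcal P^*$ that solve (5) with a $Z^*$-valued input and have $x=m=0$, $v=0$ after some time $T_0$. To see this, let $f$ be a smooth cutoff that falls from $1$ to $0$ on $[T_0-1,T_0]$.

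If $\mathcal P^*$ is defined by $v\in E_\sigma$, replace $(x,v)$ by $(fx,\ fv+\dot fx\,\mathbf 1/N)$. For the new path put $m(t)=\int_t^\infty e^{a(s-t)}x(s)ds$ and $\zeta=v+\sigma m$.

If $\mathcal P^*$ is defined by (11), then $m=(v_2-v_1)/(\sigma_1-\sigma_2)$ has two square-integrable derivatives, and the path is given by (13) with $w=\mathbf 1/2$. Replace $m$ by $fm$.

In both cases the new paths converge to the old one as $T_0\to\infty$.

*Step 4: approximation.* Fix such a target, with input $\zeta^*$. Translate the scheme of Step 2 so that it starts at $T_0$, and multiply its backward path by a small $\theta>0$. This leaves $Z$ unchanged. Continue (5) backward over $[0,T_0]$ with input $\zeta^*$. As $\theta\to0$, the resulting path on $[0,\infty)$ converges to the target.

For fixed $\theta$, property $(*)$ approximates this path by a multiple of the backward path of a solvable scheme starting at $0$. Its initial state is close to $x_0\neq0$. So the scheme is regular, and rescaling by a factor close to one gives its equilibrium path. Together with Proposition 1, this proves (ii). ∎

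When (ii) holds, Theorem 1 gives the following statement about the noisy game. For any path in $\mathcal P^*$ and any tolerance, there is a scheme such that, for all large $T$ and every $\varepsilon>0$, the game has exactly one NE and its mean is within that tolerance of the path. It remains to decide when (i) holds.

**Theorem 3 [The role of the drift].**

(i) The statements of Theorem 2 hold if
$$a\ge-\frac{(1-H)^2}{256}\sqrt{\bar\sigma}, \tag{15}$$
and in particular if $a\ge0$. Schemes with at most $1+N(N+1)/2$ reports then suffice.

(ii) They fail if $a\le-\sqrt{5\bar\sigma}$. In that case every scheme is regular, and $\chi_{\eta_1}^{\eta_2}\le21/5$ for all schemes $\eta_1,\eta_2$ and all weights $\mu$.

*Proof.* (i) Use one report at time $s$. Let $g(t)=e^{-\lambda(s-t)}$ on $[0,s]$, and let $\phi$ be the unit vector in the direction of $e_s/\|e_s\|+g/\|g\|$. Its kernel $h$ is positive, and
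$$\langle h,g\rangle=\tfrac12\big(\|e_s\|\,\|g\|+\langle e_s,g\rangle\big).$$
By (4) and (7), $x(s)=1$ and $\sum_i\zeta_i=Dh$. Formula (8) gives
$$e^{-\lambda s}x(0)\le1-L_s,\qquad L_s=\frac{D(\lambda-a)}{2\lambda}\langle h,g\rangle.$$
If $a\ge0$, then $L_s\to\infty$ as $s\to\infty$. If $a<0$, put $r=\sqrt{|a|/\lambda}$. Then
$$L_s\to\frac{(1-H)(1-r^2)^2(1+r)^2}{16\,r}.$$
Condition (15) gives $r\le(1-H)/16$, and $(1-r^2)(1+r)>1$ for such $r$. So the limit exceeds one.

In either case $x(0)<0<x(s)$ for large $s$. The scheme is regular, and its state, being analytic on $[0,s]$, has a crossing. Step 1 of the preceding proof is then unnecessary. Each extension in Steps 2 and 4 adds $\dim Z$ reports, and these dimensions increase strictly. This gives the count.

(ii) Rescale time so that $a=-1$ and $\bar\sigma\le1/5$. Fix $t\geq 0$ and suppose that, for all $t_k>t$ and all $i$,
$$x(t_k)\ne0,\qquad|d_i(t_k)|\le\sigma_i|x(t_k)|/3. \tag{16}$$
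We prove the same at $t$. Norms of paths are taken on $[t,\infty)$.

Bessel's inequality gives $\sum_{t_k\le s}\ell_k^2e^{-2(s-t_k)}\le1/2$ for every $s$. Also
$$x(t_k)^2=\int_{t_k}^\infty e^{-2(s-t_k)}(4x^2-2xV)\,ds.$$
Hence
$$\sum_{t_k>t}\ell_k^2x(t_k)^2\le2\|x\|^2+\|x\|\|V\|\le(2\|x\|+\|V\|)^2.$$
The Gram condition and (16) now give $\|\zeta_i\|\le\sigma_i(2\|x\|+\|V\|)/3$. Since $\|m\|\le\|x\|$, we get $\|V\|\le\bar\sigma(5\|x\|+\|V\|)/3$, and so $\|V\|\le\|x\|$. Therefore
$$\|\zeta_i\|\le\sigma_i\|x\|,\qquad\|v_i\|\le2\sigma_i\|x\|.$$
From $x(t)^2=2\|x\|^2-2\langle x,V\rangle$ we obtain
$$\tfrac65\|x\|^2\le x(t)^2\le\tfrac{14}5\|x\|^2. \tag{17}$$
In particular $x(t)\neq0$. By (12),
$$|x(t)d_i(t)|\le2\sigma_i\bar\sigma\|x\|^2\le\sigma_ix(t)^2/3.$$

Backward induction over the reports shows that these estimates hold for every $t$, so the state never vanishes. At $t=0$ we have $\sigma_i\|x\|^2\le C_i(0)\le\frac95\sigma_i\|x\|^2$. With (17), each player's costs under two schemes differ by a factor of at most $\frac95\cdot\frac{14}6=\frac{21}5$. ∎

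## 5 Prices of Anarchy and Information

We can now answer the question of the introduction.

**Theorem 4 [Ranges of the PoA and PoI].** Assume (15), or more generally statement (i) of Theorem 2. As $\eta$ runs over the regular schemes, the values of $\rho_\mu^\eta$ and of $\chi^\eta_{OL}$ have closures
$$[\rho^*,\infty)\qquad\text{and}\qquad[\rho^*/\rho_\mu^{OL},\infty),\qquad\text{where }\rho^*=\min_{\mathcal P^*}J_\mu/J_\mu^\circ.$$

(i) Let $N\ge3$. Let $\nu_i^*$ be the average of $\nu_j$ over the players with $\sigma_j=\sigma_i$, and put $b^*=\sum_i1/\nu_i^*$. Then
$$\rho^*=\hat k(b^*)/\hat k(\bar b).$$
Moreover, $\rho^*=1$ if and only if $\nu\in E_\sigma$. For distinct $\sigma_i$ this holds for every $\mu$.

(ii) Let $N=2$. Then $\rho^*=1$ if and only if $\nu_1^2\sigma_1=\nu_2^2\sigma_2$.

*Proof.* On the closed affine space $\mathcal P^*$, which is not a point, the squared norm $J_\mu$ attains its minimum and every larger value. Theorems 1 and 2 give the two ranges. Also, $\rho^*=1$ exactly when the path (3) lies in $\mathcal P^*$.

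For $N\ge3$, this means $\nu\in E_\sigma$. On $\mathcal P^*$, players with equal $\sigma_i$ have equal normalized costs, so replacing $\nu$ by $\nu^*$ does not change $J_\mu$ there. It does not change $\bar q$ either. The unconstrained minimizer for $\nu^*$ lies in $\mathcal P^*$, and (2) gives the formula.

For $N=2$ and $\sigma_1\neq\sigma_2$, substituting (3) in (11) gives
$$(1/\nu_1-1/\nu_2)(\nu_1\sigma_1+\nu_2\sigma_2)=\sigma_1-\sigma_2,$$
which reduces to $\nu_1^2\sigma_1=\nu_2^2\sigma_2$. If $\sigma_1=\sigma_2$, the condition $v_1^\circ=v_2^\circ$ gives the same criterion. ∎

Thus, under (15), three or more players with distinct $\sigma_i$ can be led arbitrarily close to each of the Pareto optima (3). Two players can be led arbitrarily close to exactly one of them. In both cases, other schemes make the cost of the unique equilibrium arbitrarily large.

## 6 Applications and Illustrations

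In the flow control game of [2], $x$ is the deviation of a queue from its target length. The parameters are $a=0$, $x_0=1$, $q_i=r_i=b_i=1$ and $\mu_i=1/N$. It is shown there that
$$\rho^{OL}_\mu=\frac{N+1}{2\sqrt N},\qquad\rho^{FB}_\mu=\frac N{\sqrt{2N-1}}.$$

### 6.1 Sampled Queue Lengths

The obvious scheme is to announce the queue length from time to time, which is the sampled-data structure of [18]. No choice of times improves on silence.

**Proposition 2.** Let all $\sigma_i$ be equal, and let $a$ be arbitrary. Every scheme whose reports are the exact samples $x(t_1),\dots,x(t_n)$ is regular and has $\chi^\eta_{OL}\ge1$.

*Proof.* We drop the player index. After orthogonalization, $h_k=e_{t_k}1_{(t_{k-1},t_k]}$. Put $P=-v/x$ and $Q=C/x^2$. Between samples, with primes denoting derivatives in backward time,
$$P'=\sigma+2aP-NP^2,\qquad Q'=\sigma+P^2+2(a-NP)Q.$$
The pair starts at the stationary point $(p,\kappa)$, and by (6) $P$ is reset to $Q$ at each sample.

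Since
$$(P-Q)'=2(a-NP)(P-Q)+(N-1)P^2,$$
we have $P\ge Q$. So resets lower $P$, and $P\le p$ throughout. Next,
$$(Q-\kappa)'=2(a-NP)(Q-\kappa)+(p-P)(2N\kappa-p-P).$$
The last term is nonnegative, because $N\kappa-p=(N-1)p(\lambda-a)/(2\lambda)>0$. Hence $\kappa\le Q\le P\le p$. As $P$ is bounded, $x$ never vanishes, and the normalized cost is $Q(0)x_0^2\ge\kappa x_0^2$. ∎

### 6.2 A Single Report

In contrast, one weighted sum of past queue lengths, published once, removes almost the whole loss.

**Proposition 3.** In the flow control game, let $\rho_1(s)$ be the infimum of the PoA over regular schemes with a single report at time $s$. There are constants $c,c'>0$, depending only on $N$, such that for all large $s$
$$c/s\le\rho_1(s)-1\le c'/s.$$

*Proof.* Here $\lambda=\sqrt N$, and an equilibrium path is determined by $m$ through $x=-\dot m$ and $v_i=-\ddot m/N$. Equations (5)–(7) reduce to
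$$Nm-\ddot m=D\,x(s)\,h,\qquad m(t)=x(s)e^{-\lambda(t-s)}/\lambda\quad(t\ge s). \tag{18}$$
The possible kernels are the nonzero functions of bounded variation on $[0,s]$ with $\|h\|^2\le\int h$. Indeed, given such an $h$, take $\phi=h/(\int h)^{1/2}$. The inequality can be written as
$$\int_0^s(h-\tfrac12)^2\,dt\le s/4. \tag{19}$$
Let $\delta$ be the $\|\cdot\|_\mu$-distance from the path to the optimum (3). Since $J^\circ_\mu=1/N$, orthogonality gives $\rho_\mu^\eta-1=N\delta^2$.

*Upper bound.* Fix a smooth function $F$ equal to $e^{-\lambda t}/\lambda$ for $t\ge0$ and to $D/(2N)$ for $t\le-1$. Let $m_s^\circ$ be $e^{-Nt}/N$, cut off smoothly on $[s-2,s-1]$. Put
$$m(t)=m^\circ_s(t)+\theta F(t-s).$$
Then $x(0)=1$ and $x(s)=\theta$. Define $h$ by (18).

On $[0,s-1]$ we have $h-\frac12=(Nm_s^\circ-\ddot m_s^\circ)/(D\theta)$. On $[s-1,s]$, $h$ is bounded independently of $s$ and $\theta$. The left side of (19) is thus at most $A/\theta^2+A$, with $A$ depending only on $N$. So (19) holds for $\theta^2=8A/s$ and $s\ge8A$.

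The constant part of $F$ contributes nothing to $x$ or $v$. Therefore $\delta=O(\theta)+O(e^{-Ns})$, which gives the upper bound.

*Lower bound.* For any regular scheme with one report at time $s$, put $f=m-e^{-\lambda t}/\lambda$. Then $\dot f(0)=0$, and (18) gives
$$D^2x(s)^2\|h\|^2=N^2\|f\|^2+2N\|\dot f\|^2+\|\ddot f\|^2.$$
The right side is at least the squared distance from the path to the OL path, and $\|h\|^2\le s$ by (19). Also $|x(s)-e^{-Ns}|\le\sqrt N\,\delta$, by the inequality $\sup g^2\le2\|g\|\|\dot g\|$.

Let $\delta_0>0$ be the distance from the OL path to the optimum. The triangle inequality gives
$$\delta_0\le\delta+D\sqrt s\,\big(e^{-Ns}+\sqrt N\,\delta\big).$$
Hence $\delta^2$ is at least a positive constant times $1/s$ for large $s$. ∎

## 7 Conclusion

We have treated the information structure of the scalar LQ game as a design variable. Under (15), public reports on the state can approach, as a unique pure-strategy equilibrium, every path allowed by symmetry and, for two players, by (11). In that regime the factor $\sqrt2$ of [2] is specific to the two structures compared there.

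The results have two main limitations. First, the criterion of Theorem 2 is exact, but we have not evaluated it for drifts between the two bounds of Theorem 3. Second, the schemes are tuned to the parameters of the game, and the noise vanishes after the scheme and the horizon are fixed. We give no uniform bound on their sensitivity to the parameters or on the noise costs $R_i$. The best PoA at a fixed noise level remains open, as do the cases of private reports and of a vector state.
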